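# Interchangeability of Subsystems in Nonblocking Coordination Control Is Decidable Exactly When All Coordinator Events Are Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordination control replaces the subsystems of a modular discrete-event system by smaller models. We study when such a replacement loses nothing. Two finite subsystems are *interchangeable* if, in every finite context that shares exactly the coordinator events with them, the two supremal controllable and normal sublanguages have the same projection to the context. For a fixed coordinator alphabet and not necessarily prefix-closed specifications, we prove that interchangeability is decidable, and a smallest interchangeable subsystem is computable, if and only if all coordinator events are observable. If subsystems and contexts are completely observed and there are at least two coordinator events, the problem is EXPTIME-complete. If the specifications of subsystems and contexts are prefix-closed, one computable context per subsystem gives a necessary and sufficient test for every coordinator alphabet.

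## I. Introduction

The state space of a modular discrete-event system grows exponentially with the number of subsystems. Coordination control [9] therefore computes each local supervisor from one subsystem and a coordinator, which summarizes the other subsystems. The method depends on knowing which summaries preserve the maximally permissive nonblocking behavior.

The usual summary is the projection to the coordinator alphabet. Under complete observations, it is justified by the observer property together with a control consistency condition [17], [20]. Komenda, Masopust, and van Schuppen [10] weakened these assumptions for the computation of supremal conditionally controllable sublanguages and set necessary and sufficient conditions as the goal. They also pointed out that the abstraction theory needed for partial observations was missing. Komenda and Masopust [8] later supplied a sufficient condition, modified observation consistency, which Miao et al. [12] have recently shown to be undecidable.

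Compositional synthesis admits summaries other than projections. It compares automata in all possible contexts and simplifies them by sound reduction rules [7], [13]. When no supervisor is synthesized, such a comparison is known as fair testing or the conflict preorder, and it is decidable [16], [19]. We know of no earlier decision procedure that takes synthesis into account, even under complete observations.

In this paper, we determine when the replacement question can be decided. The summary may be any finite generator, and the benchmark is the monolithic supremal controllable and normal sublanguage. The results for interchangeability are as follows.

| Subsystems and contexts | All coordinator events observable | Some coordinator event unobservable |
|---|---|---|
| completely observed | EXPTIME-complete (two or more coordinator events) | not applicable |
| partially observed | decidable in triply exponential time | undecidable |
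| partially observed, prefix-closed specifications | decidable | decidable |

Undecidability thus needs both nonblockingness and an unobservable coordinator event. One such event is enough, and one of the two subsystems can be fixed.

The upper bounds in the first two rows treat a subsystem as a tree automaton that reads its context. This idea comes from partial model checking [1] and from the quotient automata of [2]. It does not apply directly under partial observations, because a context can hide arbitrarily many states from the supervisor. The main step is to bound this number. The undecidability proof uses rational relations, as does [12], but a different problem about them. The prefix-closed test is a partial-observation analogue of Dill's mirror construction [6].

Section II fixes the notation, and Section III states the problem and the main theorem. Section IV treats complete observations and Section V partial observations. Section VI lists open questions. Auxiliary results are collected in the Appendix.

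## II. Preliminaries

We use the standard notions of supervisory control [3]. A *generator* $J$ is a deterministic finite automaton with a partial transition function. It generates the language $L(J)$, marks the language $L_m(J)$, and may be blocking. Prefix closure is denoted by a bar and synchronous product by $\|$. The sets of controllable, uncontrollable, and observable events are $\Sigma_c$, $\Sigma_u$, and $\Sigma_o$, and $Q$ is the projection to $\Sigma_o$.

A language $M\subseteq L(J)$ is *controllable* if $\overline M\Sigma_u\cap L(J)\subseteq\overline M$, and *normal* if $Q^{-1}Q(\overline M)\cap L(J)=\overline M$. We regard $L(J)$ as the plant and $L_m(J)$ as the specification, and write $\sup(J)$ for the supremal controllable and normal sublanguage of $L_m(J)$. A normal language never disables an unobservable event. Hence we assume, without changing $\sup(J)$, that unobservable events are uncontrollable.

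A *supervisor* is a map $S:\Sigma_o^*\to2^{\Sigma_c}$. It *enables* a word $s$ if $a\in S(Q(r))$ for every prefix $ra$ of $s$ with $a\in\Sigma_c$. It is *nonblocking from* a set $E$ of states if, for every $q\in E$, every enabled word executable from $q$ has an enabled extension that leads from $q$ to a marked state. The set $E$ is *winning* if such a supervisor exists. Subsets of winning sets are winning.

A nonempty set $E$ of states is *closed* if no unobservable transition leaves it. For $p\in\Sigma_o^*$, let $E\cdot p$ be the set of states reachable from $E$ by words with observation $p$; it is undefined if empty. The *initial estimate* $E_0$ is the least closed set containing the initial state, and the *estimates* of $J$ are the sets $E_0\cdot p$.

A word $s$ executed from a state of $E$ *stays in* a family $W$ of closed sets if $E\cdot Q(r)\in W$ for all prefixes $r$ of $s$. The family $W$ is *invariant* if every $E\in W$ satisfies:

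- **(a)** $E\cdot a\in W$ for every uncontrollable observable event $a$ for which $E\cdot a$ is defined;
- **(b)** from every $q\in E$, some word that stays in $W$ leads to a marked state.

The following facts are standard.

**Lemma 1.**

1. If $S$ is nonblocking from a closed set $E$, then every word enabled by $S$ and executable from $E$ stays in the winning sets.
2. The winning closed sets form the largest invariant family.
3. The language $\sup(J)$ consists of the words of $L_m(J)$ that, starting from $E_0$, stay in the winning sets.

*Proof.* If $S$ enables an executable word with observation $p$, then $p'\mapsto S(pp')$ is nonblocking from $E\cdot p$. This proves item 1 and shows that the winning closed sets form an invariant family. Conversely, let $W$ be invariant and $E\in W$. The supervisor that enables $a$ after $p$ exactly when $E\cdot pa\in W$ is nonblocking from $E$, which proves item 2.

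A nonempty $M\subseteq L_m(J)$ is controllable and normal if and only if $\overline M$ is the set of words of $L(J)$ enabled by some supervisor. Such a supervisor is nonblocking from $E_0$, so item 1 gives one inclusion of item 3. The supervisor just constructed, for the family of all winning closed sets, gives the other. ∎

## III. Coordination Control Framework

In coordination control [9], [10], the $i$th local plant has an alphabet $\Sigma_{i+k}$, and any two of these alphabets intersect in the *coordinator alphabet* $\Sigma_k$. The specification $K$ is conditionally decomposable, that is, $K=\|_i\,P_{i+k}(K)$, where $P_{i+k}$ is the projection to $\Sigma_{i+k}$. We combine the $i$th plant and $P_{i+k}(K)$ into one generator $G_i$, which generates the former and marks the latter. The monolithic optimum is then $\sup(G_1\|\cdots\|G_n)$.

**Definition 2.** A *subsystem* is a generator whose alphabet contains $\Sigma_k$; its other events are *local*. A *context* for subsystems $G$ and $H$ is a generator $T$ that shares exactly $\Sigma_k$ with each of them; its other events are *private*. Let $P_T$ be the projection to the alphabet of $T$, and put
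$$F_G(T)=P_T(\sup(G\|T)).$$
We write $G\preceq H$ if $F_G(T)\subseteq F_H(T)$ for all contexts $T$. The subsystems are *interchangeable*, written $G\approx H$, if $G\preceq H$ and $H\preceq G$. ◁

A context may have any number of private events of any kind. Local and private events can be renamed freely.

**Proposition 3.** Let $A_j\approx G_j$ for all $j\ne i$, where different subsystems have disjoint local events. Then the coordinator $A=\|_{j\ne i}A_j$ satisfies
$$P_{i+k}(\sup(G_i\|A))=P_{i+k}(\sup(G_1\|\cdots\|G_n)).$$

*Proof.* Replace the generators $G_j$ by $A_j$ one at a time. In each step, the product of the other factors is a context whose alphabet contains $\Sigma_{i+k}$. ∎

Thus the local parts of the monolithic optimum can be computed from the summaries, with no nonconflictingness assumption. The case $n=2$ shows that $\approx$ is the weakest relation between a subsystem and its summary that guarantees this for all remaining subsystems.

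**Example 4.** Let $\Sigma_k=\{a,b\}$ be observable. Let $G$ be a nonblocking generator marking $\{a,b,ca\}$, where $c$ is local and controllable, and let $A$ be its projection to $\Sigma_k$. The projection is not an observer, since $b$ is impossible after $c$.

If $b$ is controllable, then nevertheless $G\approx A$. Indeed, $G$ can disable $c$, and replacing the state reached by $c$ with the initial state turns invariant families for $G$ into invariant families for $A$.

If $b$ is uncontrollable, let $T$ generate $\overline{\{ea,eb\}}$ and mark $\{ea\}$, where $e$ is private and controllable. Then $F_G(T)=\{ea\}$ and $F_A(T)=\emptyset$. ◁

**Problem 5.** Fix $\Sigma_k$. Decide whether two given subsystems are interchangeable. Given one subsystem, compute an interchangeable one with the fewest states. ◇

Our main result is proved in Section V.

**Theorem 6.** For every coordinator alphabet $\Sigma_k$, the following are equivalent.

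1. All events of $\Sigma_k$ are observable.
2. Interchangeability of subsystems is decidable.
3. Some algorithm computes, for every subsystem, an interchangeable subsystem with the fewest states.

## IV. Interchangeability with Complete Observations

We present the decision procedure in the generality needed later. Until Theorem 9, we assume only that $\Sigma_k\subseteq\Sigma_o$.

No unobservable event is then shared. Hence every estimate of $G\|T$ is a product $X\times Y$ of an estimate of $G$ and an estimate of $T$, and observable events act on the two factors separately. We call any such product a *pair* $(X,Y)$, and put $X\cdot a=X$ if $a$ is private. A *position* over this pair is a tuple $(x,X,y,Y)$ with $x\in X$ and $y\in Y$. Let $\Pi(G)$ be the set of all $(x,X)$ such that $X$ is an estimate of $G$ and $x\in X$.

By Lemma 1, the winning pairs are the limit of the sequence
$$W_0\supseteq W_1\supseteq\cdots,\tag{1}$$
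where $W_0$ contains all pairs and $W_{i+1}$ contains the pairs of $W_i$ that satisfy (a) and (b) with respect to $W_i$.

We say that $G$ *realizes* an observation $p$ of $T$ if some sequence of observable events, whose projection to $T$ is $p$, leads from the initial pair to a pair $(X,Y)$ such that $X$ contains a marked state, and all pairs visited are winning.

**Lemma 7.** A word $t$ belongs to $F_G(T)$ if and only if $t\in L_m(T)$ and $G$ realizes $Q(t)$.

*Proof.* Necessity follows from Lemma 1. Conversely, let $v$ be a realizing sequence. Choose $s\in L_m(G)$ whose observation is the projection of $v$ to $G$. Since all shared events are observable, $s$ and $t$ can be merged into a word with observation $v$. By Lemma 1, this word is in $\sup(G\|T)$. ∎

A context is *$N$-narrow* if its estimates are pairwise disjoint and have at most $N$ states each.

**Proposition 8.** Let $\Sigma_k\subseteq\Sigma_o$. Given $G$, $H$, and $N$, it is decidable whether $F_G(T)\not\subseteq F_H(T)$ for some $N$-narrow context $T$. The time is exponential in a polynomial of $N$, $|\Pi(G)|$, $|\Pi(H)|$, and the sizes of $G$ and $H$.

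*Proof.* We first bound the number of private observable events. Let $T$ be $N$-narrow, let $t\in F_G(T)\setminus F_H(T)$, and put $p=Q(t)$. Let the states of $T$ also record the observation so far, as long as it is a prefix of $p$. This preserves the languages and narrowness, and distinct prefixes of $p$ now lead to distinct estimates. For each estimate $Y$, select the following events:

- the next event of $p$, if a proper prefix of $p$ leads to $Y$;
- for every unmarked position over a winning pair $(X,Y)$ of $G\|T$, the first event of one shortest word that stays in the winning pairs and reaches a marked state;
- for every pair $(X,Y)$ of $H\|T$ that is removed in (1) because (a) fails, one event responsible for the failure.

Delete from all states of $Y$ the private observable events that were not selected. Since the estimates are disjoint, the remaining transitions between estimates are unchanged.

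The winning pairs of $G\|T$ remain invariant, by induction on the lengths of the shortest words. The new winning pairs of $H\|T$ lie in every old set $W_i$, by induction on $i$, because each failure of (a) or (b) that caused a removal persists. Hence $G$ still realizes $p$ and $H$ does not.

At most $d=1+N|\Pi(G)|+|\Pi(H)|$ private observable events remain at each estimate. Rename them, injectively at each estimate and preserving controllability, to a fixed set of $d$ controllable and $d$ uncontrollable events. Let $\Delta$ be the union of this set and $\Sigma_k$.

Next, we encode contexts as labelings of the tree $\Delta^*$. The label of a node $v$ describes the estimate reached by $v$, with its states numbered from $\{1,\dots,N\}$. It consists of:

- a possibly empty *entry set* of numbers and a set of marked numbers;
- a directed graph on the numbers, representing unobservable transitions;
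- a partial function on the numbers for each $a\in\Delta$, representing transitions to the child $va$;
- a *pointer* from $\Delta\cup\{\mathit{end}\}$.

The *states of a node* are the numbers reachable in its graph from its entry set. A tree is *consistent* if three conditions hold. The entry set of the root is $\{1\}$. The entry set of each child $va$ is the image of the states of $v$ under the function for $a$. Following the pointers from the root leads to a node that has the pointer $\mathit{end}$ and a marked state. An alternating automaton with $O(N)$ states checks consistency.

The context above gives a consistent tree whose pointers spell $p$. Conversely, a regular consistent tree gives an $N$-narrow context together with the observation $p$ of one of its marked words. To obtain it, identify nodes with equal subtrees and give each graph edge its own unobservable private event.

Finally, we build an alternating automaton that checks whether $G$ realizes $p$. When it simulates an event of $\Delta$, it moves to the corresponding child. On other events it stays at the node. It has three kinds of states.

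- In state $X$, it branches universally to $X\cdot a$, for all uncontrollable observable events $a$ possible at the current pair, and to $(x,X,j)$, for all $x\in X$ and all states $j$ of the node.
- In state $(x,X,j)$, it starts a copy in state $X$. In addition, it either stops, if $x$ and $j$ are both marked, or chooses one transition of the product and moves to the resulting position.
- In state $X^\sharp$, it starts a copy in state $X$. In addition, it either stops, if the pointer is $\mathit{end}$ and $X$ contains a marked state, or moves to $(X\cdot a)^\sharp$ for a chosen possible event $a$ that is local and observable or equals the pointer.

Every infinite branch of a run must visit states of the first kind infinitely often. The pairs at which an accepting run is in a state of the first kind therefore form an invariant family. Conversely, an invariant family gives an accepting run by following shortest words in (b). Thus state $X$ accepts exactly at winning pairs. Started in $X_0^\sharp$, where $X_0$ is the initial estimate, the automaton accepts exactly when $G$ realizes $p$.

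Take the conjunction of the consistency check, this automaton for $G$, and the dual of this automaton for $H$. By Lemmas 7 and 15, its language is nonempty exactly when the required context exists. It has polynomially many states and directions and exponentially many labels, so Lemma 15 gives the time bound. ∎

**Theorem 9.** Let subsystems and contexts be completely observed, and let $|\Sigma_k|\ge2$. Then deciding $\preceq$ and deciding $\approx$ are EXPTIME-complete.

*Proof.* All estimates are singletons, so every context is $1$-narrow. Conversely, the unobservable transitions of a $1$-narrow context are self-loops, and by Lemma 7 a counterexample survives their deletion. Proposition 8 thus gives the upper bound.

For the lower bound, take $a,b\in\Sigma_k$ and automata $B_1,\dots,B_m$ with intersection $V$ as in Lemma 16. Let $G$ have the initial state $\mathit{start}$, the single marked state $\mathit{fin}$, and the transitions
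$$\mathit{start}\xrightarrow{\iota_1,\dots,\iota_m}1\xrightarrow{a,b}2,\qquad 2\xrightarrow{u_a}2_a\xrightarrow{a}3,\qquad 2\xrightarrow{u_b}2_b\xrightarrow{b}3,$$
$$3\xrightarrow{a}1,\qquad 3\xrightarrow{b}4,\qquad 4\xrightarrow{\mathit{again}}\mathit{start},\qquad 4\xrightarrow{\mathit{stop}}\mathit{fin}.$$
All local events are uncontrollable. A *round* is a passage from $\mathit{start}$ to $4$. The subsystem $H$ behaves like $G$, except that after $\iota_i$ it runs $B_i$ on the coordinator events of the round and omits $\mathit{stop}$ if $B_i$ accepts.

Suppose that $V$ contains a strategy $Z$. Let $T_Z$ generate $\overline{Z^*}$ and mark $Z^*$. Then $G\|T_Z$ is nonblocking without control, whereas $H\|T_Z$ never reaches $\mathit{fin}$.

Suppose that $V$ contains no strategy, and let $T$ be any context. We claim that a state of $H\|T$ is winning whenever the underlying state of $G\|T$ is. These states clearly satisfy (a).

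To prove (b), let $(1,y)$ be winning in $G\|T$. Let $Z_y$ be the set of coordinator words of the paths that lead from $(1,y)$, through winning states, to the first visit of $4$. This set is nonempty. If such a path visits $(2,y')$, then $(2_a,y')$ and $(2_b,y')$ are winning too, so $Z_y$ is a strategy. Hence some $B_i$ rejects some word of $Z_y$.

Now $H$ reaches a marked state as follows. It finishes the current round as $G$ would and executes $\mathit{again}$, arriving at some $(\mathit{start},y)$. It then executes the event $\iota_i$ found for $Z_y$, a path with the rejected word, and $\mathit{stop}$. From $\mathit{fin}$ it continues as $G$ would. All underlying states are winning, because the local events are uncontrollable. This proves the claim.

Let $J_u$ consist of a new unmarked initial state with one uncontrollable local event leading to $G$ and another leading to $H$. Let $J_c$ be the same generator with the second event replaced by a controllable one. If there is no strategy, the claim shows that $J_c\|T$ and $J_u\|T$ have the same winning states for all $T$, so $J_c\approx J_u$. If there is a strategy $Z$, then $F_{J_c}(T_Z)\neq\emptyset=F_{J_u}(T_Z)$, so $J_c\not\preceq J_u$. Since EXPTIME is closed under complement, the proof is complete. ∎

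As $\mathrm P\ne\mathrm{EXPTIME}$, no condition verifiable in polynomial time is both necessary and sufficient for interchangeability in this setting.

## V. Interchangeability with Partial Observations

We now allow unobservable events in both subsystems and contexts.

### A. Observable coordinator events

It remains to show that narrow contexts suffice. The idea is that a hidden state of the context harms $H$ only by preventing certain positions from reaching a marked state. Hidden states that block the same set of positions can be merged. The stages of (1) keep this argument from being circular.

**Lemma 10.** Let $\Sigma_k\subseteq\Sigma_o$. If $F_G(T)\not\subseteq F_H(T)$ for some context $T$, then the same holds for an $N$-narrow context, where $N=1+2^{|\Pi(H)|}$.

*Proof.* Let $W_0\supseteq W_1\supseteq\cdots$ be the sequence (1) for $H\|T$. For an estimate $Y$ of $T$ and a set $R\subseteq\Pi(H)$, let $U_i(Y,R)$ be the set of $y\in Y$ with the following property: for no $(x,X)\in R$ does a word that stays in $W_i$ lead from $(x,X,y,Y)$ to a marked state. No unobservable transition of $T$ leaves this set.

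Call $(Y,R)$ a *trap* if $U_i(Y,R)\neq\emptyset$ for some $i$. The least such $i$ is its *rank*, and $U(Y,R)$ denotes the corresponding set. In particular, $(Y,\emptyset)$ is a trap with $U(Y,\emptyset)=Y$.

For a trap of rank $i$, let $R^+$ consist of the elements of $\Pi(H)$ reachable from $R$ by zero or more local events such that all pairs $(X,Y)$ visited, including the first and the last, are in $W_i$. For an observable event $a$ of $T$, let $R_a=R^+$ if $a$ is private, and let $R_a$ be the set of $a$-successors of $R^+$ if $a\in\Sigma_k$. Then:

(∗) If $y\in U(Y,R)$ and $y\xrightarrow{a}y'$ in $T$, then $y'\in U_i(Y\cdot a,R_a)$.

Indeed, a word violating the conclusion could be prefixed by the local events and the event $a$ that define $R_a$, contradicting $y\in U_i(Y,R)$. Hence $(Y\cdot a,R_a)$ is a trap of rank at most $i$. If its rank equals $i$, then $y'\in U(Y\cdot a,R_a)$.

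Define a context $T'$ whose states are the estimates of $T$ and the traps. Its initial state is the initial estimate of $T$. Its transitions are:

- $Y\xrightarrow{a}Y\cdot a$, for observable $a$;
- $Y\xrightarrow{\tau_R}(Y,R)$, for each trap $(Y,R)$, where $\tau_R$ is a new unobservable private event;
- $(Y,R)\xrightarrow{a}(Y\cdot a,R_a)$, if $a$ is observable and defined at some state of $U(Y,R)$.

The marked states are the traps $(Y,R)$ for which $U(Y,R)$ contains a marked state.

Each estimate of $T'$ consists of one state $Y$ and all traps $(Y,R)$. Thus $T'$ is $N$-narrow, and we can identify its estimates, and the transitions between them, with those of $T$. Because of the traps $(Y,\emptyset)$, an estimate contains a marked state in $T'$ if and only if it does in $T$. By Lemma 7, it suffices to prove two claims.

*i) Every winning pair of $G\|T$ is winning in $G\|T'$.* We show that these pairs are invariant in $G\|T'$. Condition (a) is unchanged. For (b), the state $Y$ can move to $(Y,\emptyset)$, so we consider a position whose context state is a trap $(Y,R)$ and use induction on its rank.

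Choose $y\in U(Y,R)$. In $G\|T$, take a word that stays in the winning pairs and leads from the corresponding position to a marked state. Execute it in $G\|T'$, omitting the unobservable events of $T$. By (∗), as long as the rank is unchanged, the state of $T$ belongs to the set $U$ of the current trap, so the next event is executable. If the rank drops, the induction hypothesis applies. Otherwise the word ends in a marked state.

*ii) Every winning pair of $H\|T'$ is winning in $H\|T$.* Let $W'$ be the set of winning pairs of $H\|T'$. We show $W'\subseteq W_i$ by induction on $i$. Assume this for $i$, and let $(X,Y)\in W'$. Condition (a) holds with respect to $W_i$. Suppose that (b) fails at $(x,X,y,Y)$. Then $(Y,\{(x,X)\})$ is a trap of rank at most $i$.

In $H\|T'$, some word that stays in $W'$ leads from $x$ and this trap to a marked state. Every trap along it has a rank $j\le i$, so $W'\subseteq W_j$. By induction along the word, the current element of $\Pi(H)$ always belongs to $R^+$, where $(Y',R)$ is the current trap. At the end, the state of $H$ is marked and $U(Y',R)$ contains a marked state $y'$. The local events that define $R^+$, executed while $T$ remains in $y'$, now contradict $y'\in U(Y',R)$. Hence $(X,Y)\in W_{i+1}$. ∎

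If $H$ has $n$ states, then $|\Pi(H)|\le n2^n$. Lemma 10 and Proposition 8 therefore give the following result.

**Theorem 11.** If $\Sigma_k\subseteq\Sigma_o$, then $\preceq$ and $\approx$ are decidable in triply exponential time. ∎

### B. Unobservable coordinator events

Let $h\in\Sigma_k$ be unobservable, and let $\Gamma=\{b_0,b_1\}$ consist of observable local events. For $C\subseteq(\Gamma\cup\{h\})^*$ and $w\in\Gamma^*$, let $C[w]$ be the set of numbers $n$ such that some word of $C$ has observation $w$ and exactly $n$ occurrences of $h$. Call $C$ *covering* if, for every $N$, some $w$ satisfies $\{0,\dots,N\}\subseteq C[w]$.

**Lemma 12.** It is undecidable whether a regular language $C$ is covering, even if $C[\varepsilon]=\emptyset$ and $0\in C[w]$ for all $w\ne\varepsilon$.

*Proof.* Take $f$ and $n_0$ as in Lemma 17, and let $m$ be the product of the denominators. On the residue class of $r$ modulo $m$, where $0\le r<m$, the map $f$ is either undefined or multiplication by one fraction $\rho_r$. In the latter case, $\rho_rr$ and $\rho_rm$ are integers. Taking the union over these classes, put
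$$C=\big((h\Gamma)^*\setminus(h\Gamma)^{n_0}\big)\,b_0\Gamma^*\ \cup\ \bigcup_r h^r\,\Gamma^{\rho_rr}\,(h^m\Gamma^{\rho_rm})^*\,b_1\Gamma^*.$$
Number the letters of $w$ from zero. Then $n\in C[w]$ if and only if
$$(n\ne n_0\text{ and }w_n=b_0)\quad\text{or}\quad(f(n)\text{ is defined and }w_{f(n)}=b_1).$$
Since $f(0)=0$ and $n_0\geq1$, the side conditions hold.

Suppose that the iteration of $f$ from $n_0$ never stops. Let $w_i=b_1$ exactly when $i$ occurs in the iteration. A sufficiently long word $w$ of this form satisfies $\{0,\dots,N\}\subseteq C[w]$.

Suppose that the iteration is $n_0,\dots,n_\ell$ with $f(n_\ell)$ undefined. If all these numbers were in $C[w]$, we would obtain successively $w_{n_1}=\dots=w_{n_\ell}=b_1$, and then $n_\ell\notin C[w]$. Hence $C$ is not covering. ∎

We use $C$ as a meter that reports on the number of occurrences of $h$. If $C$ is covering, then for every finite context the meter may produce a useless report. The construction below lets a subsystem without the meter imitate that report.

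**Theorem 13.** Let $\Sigma_k$ contain an unobservable event $h$. There is a fixed nine-state subsystem $A$ such that it is undecidable whether a given subsystem $G$ satisfies $G\approx A$. This holds even if $h$ is the only unobservable event occurring in $G$ and $A$.

*Proof.* The initial state of $A$ is $\mathit{start}$, and the marked states are $\mathit{fin}$ and $\mathit{idle}$. Two uncontrollable events $u_1$ and $u_2$ lead from $\mathit{start}$ to $\mathit{off}$ and $\mathit{idle}$, respectively. The first branch is
$$\mathit{off}\xrightarrow{o}0\xrightarrow{h}1\xrightarrow{h}2\xrightarrow{h}2\xrightarrow{c}\mathit{off},\qquad 1\xrightarrow{z}1\xrightarrow{e}\mathit{fin},\qquad 2\xrightarrow{e}\mathit{rep}\xrightarrow{c}\mathit{off}.$$
The second branch is
$$\mathit{idle}\xrightarrow{\mathit{ask}}\mathit{offer},\qquad \mathit{offer}\xrightarrow{h,\ \mathit{no}}\mathit{idle},\qquad \mathit{idle}\xrightarrow{\mathit{yes}}\mathit{idle}.$$
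It also has a self-loop $\tilde a$ at $\mathit{idle}$ for each $a\in\{o,c,z,e,g,b_0,b_1,\#\}$. All local events of $A$ are observable, and all except $u_1$ and $u_2$ are controllable.

Given $C$ as in Lemma 12, obtain $G$ by adding a *meter* to $A$. The meter is a trim deterministic automaton for $C$ that also remembers whether it has read $h$. Its states are unmarked in $G$. It is entered from state $1$ by a controllable event $g$. From its accepting states, an event $\#$ leads to $\mathit{fin}$ if it has read no $h$, and to $\mathit{rep}$ otherwise. The events $b_0$, $b_1$, and $\#$ are observable and uncontrollable.

Since $g$ can be disabled, $A\preceq G$. We show that $G\preceq A$ if and only if $C$ is covering.

*(Only if)* Suppose that $C$ is not covering. There is $N\geq1$ such that every $w\ne\varepsilon$ has a number $j(w)\in\{1,\dots,N\}\setminus C[w]$.

Let $T$ have counter states $0,\dots,N+2$, with $0$ initial, and two states $\mathit{ok}$ and $\mathit{dead}$ without outgoing transitions. Only $\mathit{ok}$ is marked. The event $h$ leads from $n$ to $\min(n+1,N+2)$. A private controllable event $r$ resets the counter to $0$. For $1\le j\le N$, a private controllable event $q_j$ leads from $1$ to $\mathit{ok}$ and from $j+1$ to $\mathit{dead}$, and is undefined elsewhere.

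The following supervisor for $G\|T$ is nonblocking.

- It enables nothing before $u_1$ or $u_2$.
- After $u_2$, it enables $\mathit{ask}$, $\mathit{yes}$, and $q_1$ in turn.
- In the first branch, it always enables $g$ and $c$. It enables $o$ right after $u_1$ or $r$, enables $r$ right after $c$, and enables $q_{j(w)}$ right after observing $gw\#$.

Indeed, the counter equals $1$ whenever $G$ is in state $1$. At $\mathit{fin}$ it still equals $1$, so $q_{j(w)}$ leads to $\mathit{ok}$. At $\mathit{rep}$ it is neither $1$ nor $j(w)+1$, so $q_{j(w)}$ cannot occur. The meter can always finish, the word $croh$ leads from $2$ and $\mathit{rep}$ back to $1$, and from $1$ the meter can run without $h$. Hence $F_G(T)\ne\emptyset$.

A nonblocking supervisor for $A\|T$ would enable a word $u_1sq_j$ that leads to $\mathit{ok}$. Exactly one $h$ occurs in $s$ after the last reset, or in all of $s$ if there is no reset. If this $h$ leads $A$ to state $2$, insert $h^j$ right after it. If it leads to state $1$, the rest of $s$ is $z^i$ or $z^ie$, and we insert $h^j$ after $z^i$. The new word is executable and has the same observation, so it is enabled. It leads to $\mathit{dead}$, a contradiction. Hence $F_A(T)=\emptyset$.

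*(If)* Suppose that $C$ is covering, and let $T$ be any context. Let $W$ be the family of closed sets of states of $A\|T$ that are winning in $G\|T$. We first show that $W$ is invariant in $A\|T$.

Condition (a) is inherited from $G\|T$. For (b), start at a state of a set in $W$, and take a word of $G\|T$ that stays in the winning sets and reaches a marked state. If the word avoids $g$, it serves in $A\|T$ as well. Otherwise, follow it until just before the first $g$. The current state is some $(1,y)$, the current set $E$ is in $W$, and $E\cdot g$ is winning in $G\|T$.

Continue with $ze$. The set $E\cdot z$ is a subset of $E$, so it is in $W$. Put $Y=\{y'\mid(1,y')\in E\}$, and let $Y^+$ be the set of states of $T$ reachable from $Y$ by unobservable words containing $h$. Then
$$E\cdot ze=(\{\mathit{fin}\}\times Y)\cup(\{\mathit{rep}\}\times Y^+).$$
Since $T$ is finite, there is $N$ such that every state of $Y^+$ is reachable in this way with at most $N$ occurrences of $h$. Choose $w$ with $\{0,\dots,N\}\subseteq C[w]$. Then $E\cdot ze\subseteq E\cdot gw\#$. The latter set is winning in $G\|T$, because $w\#$ is uncontrollable. Hence $E\cdot ze\in W$. We have reached $(\mathit{fin},y)$, from which every word avoids $g$. This proves (b), so all sets of $W$ are winning in $A\|T$.

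Now let $s\in\sup(G\|T)$. If $s$ contains $u_2$, then it stays in $W$, so $s\in\sup(A\|T)$. Otherwise $s=s_0u_1s_1$, and the estimate after $s_0$ has the form $\{\mathit{start}\}\times Y_0$. The word $s_0u_2$ stays in $W$, because $u_2$ is uncontrollable.

Take a supervisor $S$ for $G\|T$ that is nonblocking from $\{\mathit{off}\}\times Y_0$ and enables $s_1$. We simulate it in the second branch of $A$. A word of that branch is *translated* by removing the tildes and erasing $\mathit{ask}$, $\mathit{yes}$, and $\mathit{no}$. A supervisor $S'$ feeds the translated observation to $S$ and stores a state $x$ of $G$, initially $\mathit{off}$. An offer is *pending* from $\mathit{ask}$ until the next $\mathit{yes}$ or $\mathit{no}$. The supervisor acts as follows.

- It treats private events as $S$ does.
- If no offer is pending, it enables $\tilde a$ when $a$ is defined at $x$ and not disabled by $S$, and it enables $\mathit{ask}$ when $h$ is defined at $x$.
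- If an offer is pending, the only local events it enables are $\mathit{yes}$ and $\mathit{no}$.
- It updates $x$ by $a$ on $\tilde a$, and by $h$ on $\mathit{yes}$.

Executable words enabled by $S'$ translate to executable words enabled by $S$. When no offer is pending, the translation leads $G$ to $x$. A pending offer can always be ended by $\mathit{yes}$ or $\mathit{no}$. After that, any continuation enabled by $S$ can be reproduced by writing $\tilde a$ for each local event $a$ and $\mathit{ask}\,h\,\mathit{yes}$ for $h$. The reproduction ends in the marked state $\mathit{idle}$.

Thus $S'$ is nonblocking from $\{\mathit{idle}\}\times Y_0$, and it enables the reproduction $s_1'$ of $s_1$. By Lemma 1, $s_0u_2s_1'\in\sup(A\|T)$. This word has the same projection to $T$ as $s$, so $G\preceq A$. Lemma 12 completes the proof. ∎

We can now prove the main theorem.

*Proof of Theorem 6.* Theorems 11 and 13 show that items 1 and 2 are equivalent.

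Suppose that two local events have the same transitions and the same controllability and observability. By Lemma 1, deleting one of them gives an interchangeable subsystem. After such deletions and a renaming, every subsystem with at most $n$ states belongs to a computable finite list $\mathcal L_n$. Searching these lists shows that item 2 implies item 3.

Assume item 3, and suppose that $\Sigma_k$ contains an unobservable event. Given $G$, compute a smallest $G'\approx G$. If $G'$ has more than nine states, then $G\not\approx A$, where $A$ is the subsystem of Theorem 13. Otherwise, reduce $G'$ to a member of $\mathcal L_9$. The members of $\mathcal L_9$ that are interchangeable with $A$ form a fixed finite set, so a finite table decides whether $G\approx A$. This contradicts Theorem 13. ∎

If $G\not\approx A$, a separating context can be found by enumeration. Hence, with an unobservable coordinator event, $\approx$ is not recursively enumerable. No effective system of sound reduction rules is then complete.

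### C. Prefix-closed specifications

Call a generator *prefix-closed* if its marked language is. We now restrict subsystems and contexts to such generators and allow any $\Sigma_k$. For $s\in L(J)$, the least prefix-closed, controllable, and normal language containing $s$ is
$$I_J(s)=\{r_1r_2\in L(J)\mid Q(r_1)\text{ is a prefix of }Q(s),\ r_2\in\Sigma_u^*\}.$$
Therefore, if $J$ is prefix-closed,
$$s\in\sup(J)\iff I_J(s)\subseteq L_m(J).\tag{2}$$

We construct a context in which each observation of $G$ has to be announced in advance. Introduce a new controllable event $m_a$ for each observable event $a$ of $G$, a new controllable event $m_\varepsilon$, and a new observable uncontrollable event $d$. Let $\Lambda$ consist of these events and $\Sigma_k$, and let $P$ be the projection to $\Lambda$. Let $G^\circ$ be $G$ with self-loops on the new events at all states, and let $O$ be the set of concatenations of the words $m_aa$ and $m_\varepsilon$. Put
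$$D=\{x_1x_2\in L(G^\circ)\mid Q(x_1)\in\overline O,\ x_2\in\Sigma_u^*\},\qquad B=P(D\setminus L_m(G^\circ))\,\Lambda^*.$$
Both languages are regular. Define the prefix-closed context $T_G$ by
$$L(T_G)=\Lambda^*\setminus B,\qquad L_m(T_G)=P(D)\setminus B.$$
If $\varepsilon\in B$, then a word of local uncontrollable events violates the specification of $G$, and $F_G(T)=\emptyset$ for all $T$. In that case, let $T_G$ be any prefix-closed context.

**Theorem 14.** Let $G$ and $H$ be prefix-closed subsystems. Then $F_G(T)\subseteq F_H(T)$ for all prefix-closed contexts $T$ if and only if $F_G(T_G)\subseteq F_H(T_G)$. In particular, their interchangeability in prefix-closed contexts is decidable for every $\Sigma_k$.

*Proof.* Only sufficiency needs a proof, and we may assume $\varepsilon\notin B$. Let $T$ be prefix-closed and $w\in\sup(G\|T)$. Add to $T$ a private controllable event that is a self-loop at every state. By Lemma 1, inserting or erasing this event does not affect membership in the supremal languages. We may therefore assume that
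$$Q(w)=e_1a_1\cdots e_na_n,$$
where each $e_i$ is private and each $a_i$ is an event of $G$ or $\varepsilon$.

Call a factorized word $y=y_1y_2$ *admissible* if the private observable events of $y_1$ form a prefix of $e_1\cdots e_n$ and $y_2\in\Sigma_u^*$. Obtain $\hat y$ by replacing the $i$th private observable event of $y_1$ with $m_{a_i}$, replacing those of $y_2$ with $d$, and erasing the unobservable private events. We claim:

(∗∗) If $r\in L(T)$ is admissible, then $\hat r\notin B$. If moreover $\hat r\in P(D)$, then $r\in L_m(T)$.

Let $x=x_1x_2\in D$ be such that $P(x)$ is a prefix of $\hat r$. Substitute the corresponding prefix of $r$ back into $x$, using all of $r$ if $P(x)=\hat r$. The result is a word of $L(G\|T)$. Since $Q(x_1)\in\overline O$, its announcements $m_{a_1},m_{a_2},\dots$ force the observation of the substituted $x_1$ to be a prefix of $Q(w)$. The substituted $x_2$ is uncontrollable. The result thus lies in $I_{G\|T}(w)$ and is marked by (2). This proves both parts of (∗∗).

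Regard $w$ as admissible with an empty second factor. By (∗∗), $\hat w\in L(G\|T_G)$. Moreover,
$$I_{G\|T_G}(\hat w)\subseteq D\cap L(G\|T_G)\subseteq L_m(G\|T_G),$$
so $\hat w\in\sup(G\|T_G)$. By assumption, some $s\in\sup(H\|T_G)$ has $P(s)=P(\hat w)$. Substituting $P_T(w)$ back into $s$ gives a word $w'\in L(H\|T)$ with $P_T(w')=P_T(w)$.

Let $y\in I_{H\|T}(w')$. Its defining factorization is admissible, and so is that of $r=P_T(y)$. By (∗∗), $P(\hat y)=\hat r\notin B$. Hence $\hat y\in I_{H\|T_G}(s)$, and $\hat y$ is marked by (2). It follows that the projection of $y$ to $H$ is marked and that $\hat r\in P(D)$. By (∗∗), $r\in L_m(T)$, so $y$ is marked. Therefore $w'\in\sup(H\|T)$, and $P_T(w)\in F_H(T)$.

Decidability follows because the languages $F_G(T_G)$, $F_H(T_G)$, $F_G(T_H)$, and $F_H(T_H)$ are regular and computable. ∎

## VI. Conclusion

For finite generators and supremal controllable and normal sublanguages, observability of the coordinator events is exactly what is needed to recognize interchangeable subsystems and to compute smallest ones. Unobservable events elsewhere in the system do not affect decidability. When all specifications are prefix-closed, interchangeability is decidable without any observability assumption.

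We leave two questions open. The first is the exact complexity of the problem in Theorem 11. The second is the corresponding theory for supervisors that may disable unobservable events, where supremal solutions need not exist.

## Appendix

The proofs use three known results.

**Lemma 15 ([14], [15], [18]).** Consider alternating parity automata on labeled trees $\Delta^*$ whose copies may move to a child or stay at the current node.

1. The dual automaton, obtained by exchanging conjunction with disjunction and true with false and complementing the acceptance condition, accepts the complement.
2. Emptiness is decidable in time polynomial in the size of the transition table and exponential in a polynomial of $|\Delta|$ and the number of states.
3. Every nonempty accepted language contains a *regular* tree, that is, a tree with finitely many distinct subtrees. ∎

A *strategy* is a nonempty language $Z\subseteq(\{a,b\}^2a)^*\{a,b\}^2b$ such that $w\in\overline Z$ and $|w|\equiv1\pmod3$ imply $wa,wb\in\overline Z$. The next lemma is the alternating form of Kozen's intersection argument [11].

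**Lemma 16.** The following problem is EXPTIME-hard. Given complete deterministic automata $B_1,\dots,B_m$ over $\{a,b\}$ whose accepted languages have a finite intersection $V$, decide whether some subset of $V$ is a strategy.

*Proof.* By [4], it suffices to simulate an alternating polynomial-space machine on a given input. We may assume that all computation paths halt and that every nonhalting configuration has two successors.

Encode an accepting computation path by a sequence of triples of letters. The first letters of the triples spell the configurations in binary. Each nonhalting configuration is followed by one extra triple that selects the successor. It does so by its first letter if the configuration is existential, and by its second letter if it is universal. All other second letters are arbitrary. The third letter is $b$ in the last triple and $a$ elsewhere.

The set $V$ of these encodings is finite. It is the intersection of the languages of polynomially many automata of polynomial size: one checks the format and the first and last configurations, and one for each tape position checks the updates at that position.

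If the machine accepts, the encodings of all paths of an accepting computation tree form a strategy. Conversely, if $Z\subseteq V$ is a strategy, backward induction shows that the machine accepts from every configuration occurring in a word of $Z$. ∎

**Lemma 17 ([5]).** Given a nonempty list of positive fractions, let $f(n)=\rho n$, where $\rho$ is the first fraction of the list for which $\rho n$ is an integer. If there is none, $f(n)$ is undefined. It is undecidable, given the list and an integer $n_0\ge1$, whether the iteration of $f$ from $n_0$ stops. ∎
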